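# Robust Covariance Estimation from the Sample Covariance Matrix Alone, under Star-Shaped Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An omniscient adversary replaces $k=\varepsilon N$ of $N$ Gaussian observations, where $1\le k\le N/32$. The covariance lies in a star-shaped set $K$ of well-conditioned matrices. We ask how well it can be estimated when only the sample covariance matrix of the corrupted data is kept. For every $K$, and with no sample size condition, the minimax squared Frobenius risk satisfies
$$\Big(\delta^{\star2}\vee \frac{k^2}{N}\Big)\wedge d^2\ \lesssim\ \mathfrak M\ \lesssim\ \big(\delta^{\star2}\vee k\big)\wedge d^2,$$
where $d$ is the diameter of $K$ and $\delta^\star$ is its local entropy radius. Both ends are attained. The corruption term is therefore at least $N\varepsilon^2\wedge d^2$, compared with roughly $\varepsilon^2\wedge d^2$ when the observations are kept, and it depends on the shape of $K$. When corruption dominates, an explicit spectral modulus of $K$ gives the rate, up to constant factors in the risk and in $k$. The same rates hold when the adversary may add any matrix of rank $k$ to the data. We also show that every bounded-difference function of a Gaussian sample covariance matrix in dimension $n$ has variance $O(\log(1+N\wedge n))$.

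## 1 Introduction

The sample covariance matrix is sufficient for centered Gaussian data, and it is often the only thing that is stored or shared. Robust estimators, however, return to the individual observations. Ozminkowski, Jiang and Neykov [14] use them to obtain the squared Frobenius risk $(\delta^{\star2}\vee\varepsilon^2\log^2(1/\varepsilon))\wedge d^2$ over a star-shaped set $K$, provided $N$ dominates the local entropy of $K$.

We ask what remains possible when the data are summarized before anyone has looked for outliers. Without constraints little remains, because one outlier can plant an arbitrary spike. A constraint may exclude such spikes, so the question is really about $K$. We have not found it in the literature.

The answer rests on a description of what the adversary can hide. Up to constants, it can hide a change in the covariance whose $i$-th singular value is arbitrary for $i\le k$ and at most $k/\sqrt{Ni}$ for $k<i\le N$. It can also hide a further change of Frobenius norm $k/\sqrt N$. Everything else is detected by trimmed sums of singular values.

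### 1.1 Related Literature

#### 1.1.1 Robust estimation

Prasadan and Neykov [16] characterize robust mean estimation over star-shaped sets by local entropy, and Peng and Neykov [15] extend the Gaussian result up to the breakdown point. For covariance matrices, operator norm rates appear in [5, 12], and the closest work to ours is [14]. All of these covariance estimators use the individual observations. Our tournament is that of Birgé [4], a form of which is also used in [14, 16]. Our tests and lower bound differ from theirs.

#### 1.1.2 Low-rank nuisance terms

Fan, Liao and Mincheva [8] estimate a sparse covariance beneath pervasive factors. Agarwal, Negahban and Wainwright [1] separate low-rank and sparse matrices under a spikiness condition. Armstrong, Weidner and Zeleneev [2] allow factors of arbitrary strength when estimating a panel regression coefficient. Gavish and Donoho [9] estimate a scalar noise level by the median singular value, which is the precursor of our first test. Here the constraint is general, and the low-rank term may depend on the noise.

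#### 1.1.3 Relevant results from probability

Guntuboyina and Leeb [10] combine interlacing with the bounded difference inequality, which bounds the variance of eigenvalue counts by $O(N)$. In the classical ensembles the true order is logarithmic [6]. Theorem 2.6 gives a logarithmic bound for all bounded-difference functions of a Gaussian sample covariance matrix, spectral or not.

Our coupling uses Maurey's observation that a martingale with bounded bracket is an average of two Gaussian vectors (see [7]). Steering a coupling through Itô correction terms goes back to [3]. The second moment calculation in Appendix A.3 is familiar from spiked models [13].

### 1.2 Notation and Definitions

We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, $\|A\|_2=s_1(A)$, and $\|A\|_w=\max_i\sqrt i\,s_i(A)$. Put $m=N\wedge n$. A *standard* Gaussian matrix has independent $N(0,1)$ entries.

A set $K$ is star-shaped if, for some center $\Sigma^\circ\in K$, it contains the segment from $\Sigma^\circ$ to each of its points. Let $\mathcal M(\delta,E)$ be the largest size of a subset of $E$ whose Frobenius distances are all at least $\delta$. Fix a constant $c\ge2$.

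**Definition 1.1 (Local entropy [16]).** Let
$$\mathcal M^{\rm loc}(\delta)=\sup_{\Sigma\in K}\mathcal M\big(\delta/c,\{\Sigma'\in K:\|\Sigma'-\Sigma\|_F\le\delta\}\big),\qquad \delta^\star=\sup\{\delta\ge0:N\delta^2\le\log\mathcal M^{\rm loc}(\delta)\}.$$

**Definition 1.2 (Visible size and modulus).** For $r>0$, let $t_i=\infty$ if $i\le r$, let $t_i=r/\sqrt{Ni}$ if $r<i\le N$, and let $t_i=0$ otherwise. Define
$$\nu_r(A)=\Big(\sum_i(s_i(A)-t_i)_+^2\Big)^{1/2},\qquad \omega_r(\eta)=\sup\{\|A\|_F:A\in K-K,\ \nu_r(A)\le\eta\}.$$

**Definition 1.3 (Tube entropy).** The *tube* of radius $\delta$ about $\Sigma\in K$ is $\{\Sigma'\in K:\nu_r(\Sigma'-\Sigma)\le\delta\}$. Replacing balls by tubes in Definition 1.1 defines $\mathcal M_r^{\rm loc}$ and $\delta_r^\star$. Packings are still taken in the Frobenius norm.

**Lemma 1.4.** Let $K$ be star-shaped with diameter $d$.

1. The function $\nu_r$ is 1-Lipschitz for $\|\cdot\|_F$, and $\nu_r(\lambda A)\le\lambda\nu_r(A)\le\lambda\|A\|_F$ for $\lambda\in[0,1]$.
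2. We have $\eta\wedge d\le\omega_r(\eta)\le d$, and $\omega_r(\lambda\eta)\le\lambda\omega_r(\eta)$ for $\lambda\ge1$. Both entropies are non-increasing, and $\delta^\star\le cd$.
3. For every integer $L\ge r$,
$$\|A\|_F\le\nu_r(A)+\sqrt L\,\|A\|_2+r\sqrt{\log_+(m/L)/N}.\tag{1.1}$$

*Proof.* Part 1 follows from the definition and Mirsky's inequality. Contracting $K$ toward its center multiplies all differences by the same factor, which with part 1 gives the claims about $\omega_r$ and monotonicity. Also $\mathcal M^{\rm loc}(\delta)=1$ for $\delta>cd$. For part 3, use $s_i\le s_1$ when $i\le L$ and $s_i\le(s_i-t_i)_++t_i$ when $i>L$. ∎

### 1.3 Problem Set-Up

**Conditions.**

1. The rows of $\tilde X\in\mathbb R^{N\times n}$ are independent $N(0,\Sigma)$ vectors, with $\Sigma\in K$.
2. $K$ is star-shaped with diameter $d$, and its members have eigenvalues in $[c_0,c_1]$, where $0<c_0<c_1$.
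3. The integer $k=\varepsilon N$ is known, and $1\le k\le N/32$.

Put $\kappa=c_1/c_0$. Unless stated otherwise, constants depend only on $c_0,c_1,c$. We consider two models. In both, the adversary knows $\Sigma$ and $\tilde X$ and may randomize.

- **Summary model.** $X$ is obtained by replacing at most $k$ rows of $\tilde X$. Only $S=X^\top X$ is observed.
- **Rank model.** $X$ is any matrix with $\operatorname{rank}(X-\tilde X)\le k$. All of $X$ is observed.

The symbol $\mathfrak M$ denotes $\inf_{\hat\Sigma}\sup_{\Sigma\in K}\sup_{\text{adversary}}\mathbb E\|\hat\Sigma-\Sigma\|_F^2$ in either model. Every result below holds for both.

### 1.4 Organization

Section 2 gives the lower bound and Section 3 constructs the estimator. Section 4 combines the two, and Section 5 computes exact rates in examples. The longer proofs are in the appendices.

## 2 Lower Bound

The first bound ignores the corruption. It follows from Fano's inequality.

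**Lemma 2.1 ([14, Lemma 2.2]).** There is a constant $C$ such that $\log\mathcal M^{\rm loc}(\delta)>4(CN\delta^2\vee\log2)$ implies that the minimax risk from the clean data $\tilde X$ is $\gtrsim\delta^2$.

For the second bound, we look for samples from different covariances that differ by a matrix of low rank.

**Lemma 2.2.** Let $\Sigma,\Sigma'\in K$. Suppose their samples can be coupled so that $\operatorname{rank}(\tilde X-\tilde X')\le k$ with probability at least $3/4$. Then $\mathfrak M\gtrsim\|\Sigma-\Sigma'\|_F^2$. Such a coupling exists whenever $\operatorname{rank}(\Sigma-\Sigma')\le k$.

*Proof.* Under either covariance, the adversary draws the other sample from its conditional law, and acts only if the rank is at most $k$. In the rank model it outputs $\tilde X'$.

In the summary model, let $W,W'$ be the Gram matrices formed from the first $N-k$ rows. The quadratic form $W-W'$ vanishes on $\ker(\tilde X-\tilde X')$, which has codimension at most $k$. Its positive and negative parts therefore have rank at most $k$ each, and
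$$W+(W-W')_-=W'+(W-W')_+.$$
Under either covariance, the adversary can make $S$ equal to this matrix by choosing the last $k$ rows.

In both models the two observations agree with probability at least $3/4$. The two risks thus sum to at least $\frac38\|\Sigma-\Sigma'\|_F^2$.

For the last claim, diagonalize $\Sigma$ and $\Sigma'$ by a common congruence. At most $k$ columns then have different variances, and the other columns can be taken equal. ∎

Changes of full rank can also be hidden. The next lemma is the tool, and the one after it transfers the tool to covariances. Both are proved in Appendix A.

**Lemma 2.3.** If $\ell$ is a positive integer and $\|A\|_w\le\ell/4$, there are standard Gaussian matrices $G,G'$ with $\operatorname{rank}(G'+A-G)\le\ell$ almost surely.

**Lemma 2.4.** There is a constant $\lambda\in(0,1]$ with the following property. If $\Sigma,\Sigma'\in K$ and $\nu_{k/2}(\Sigma-\Sigma')\le k/\sqrt N$, then $\Sigma^\circ+\lambda(\Sigma-\Sigma^\circ)$ and $\Sigma^\circ+\lambda(\Sigma'-\Sigma^\circ)$ admit the coupling required in Lemma 2.2.

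**Theorem 2.5.** $\mathfrak M\gtrsim\delta^{\star2}\vee\omega_{k/2}(k/\sqrt N)^2$.

*Proof.* Lemmas 2.2 and 2.4 give the second term. If $N\delta^{\star2}\le16\log2$, then $\delta^{\star2}\lesssim N^{-1}\wedge d^2$, which the second term dominates by Lemma 1.4. Otherwise, monotonicity gives $\log\mathcal M^{\rm loc}(\delta)\ge N\delta^{\star2}/4$ for all $\delta\le\delta^\star/2$. Lemma 2.1 then applies with $\delta$ a small multiple of $\delta^\star$. ∎

The tests in [14] are built from counts and clipped sums over the observations. Such statistics have bounded differences and can have variance of order $N$. The following theorem shows that no function of $S$ behaves this way. It is not needed for the rates, and it requires no eigenvalue bounds. The proof is in Appendix A.3.

**Theorem 2.6.** Suppose the Borel function $f(X)=g(X^\top X)$ changes by at most 1 whenever one row of $X$ is replaced. Then, for every covariance $\Sigma$,
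$$\operatorname{Var}f(\tilde X)\le330\log(4m).$$
The same bound holds for every Borel $f$ with $|f(X)-f(X')|\le\operatorname{rank}(X-X')$.

## 3 Upper Bound

We construct one estimator that uses only $S$ and tolerates every perturbation of rank $k$. It therefore serves both models.

### 3.1 Algorithm

Let $C_0$ be a large even integer, and put $r=C_0k$ and $\ell=r/2$. Let $C_1\ge3C_0$ be a larger constant. We first test between $\Sigma_1,\Sigma_2\in K$ satisfying
$$\Delta:=\nu_r(\Sigma_2-\Sigma_1)\ge C_1k/\sqrt N.\tag{3.1}$$
Let $a_1\ge\dots\ge a_p>0$ be the positive eigenvalues of $\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I$.

**Lemma 3.1.** After exchanging $\Sigma_1$ and $\Sigma_2$ if necessary, at least one of the following holds:
$$\text{(I)}\quad\sum_{\ell<i\le N\wedge p}\Big(a_i-\frac{\ell}{c_1\sqrt{Ni}}\Big)_+^2\ge\frac{\Delta^2}{36c_1^2},\qquad\qquad\text{(II)}\quad\sum_{N<i\le p}a_i^2\ge\frac{\Delta^2}{36c_1^2}.$$

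The proof is in Appendix B. Let the columns of $O$ be the corresponding orthonormal eigenvectors, and put $B=\Sigma_1^{-1/2}O$ and $Y=XB$. In these coordinates the two candidates become $\Gamma_1=I_p$ and $\Gamma_2=I_p+\operatorname{diag}(a)$.

**Definition 3.2 (Trimmed singular value test, case I).** For $j\ge0$ with $2^j\ell\le N\wedge p$, define blocks of columns $I_0=\{1,\dots,\ell\}$ and $I_j=\{2^{j-1}\ell+1,\dots,2^j\ell\}$. Put
$$n_j=|I_j|,\qquad\alpha_j=a_{2^j\ell},\qquad\mathcal J=\Big\{j:\alpha_j\sqrt{n_j}>\frac{\ell}{2c_1\sqrt N}\Big\},\qquad b^2=\sum_{j\in\mathcal J}n_j\alpha_j^2,$$
and define
$$T(Y)=\frac1b\sum_{j\in\mathcal J}\alpha_j\sum_{i=k+1}^{n_j-k}s_i(Y_{I_j}).$$
Define $T^+$ and $T^-$ in the same way, with the inner sum over $1\le i\le n_j-2k$ and $2k<i\le n_j$ respectively. Let $\mu^\pm=\mathbb ET^\pm(G)$ for a standard Gaussian $G$, and let $g=b\sqrt N/(8\sqrt\kappa)$. The test selects $\Sigma_2$ if and only if $T(Y)>\mu^++3g/8$.

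**Definition 3.3 (Trimmed eigenvalue test, case II).** Let $H=\operatorname{diag}(a_i\wedge a_N)$ and $b=\|H\|_F$. The test selects $\Sigma_2$ if and only if
$$\sum_{i=k+1}^{N-k}s_i(YH^{1/2})^2>(N-2k)\big(\operatorname{tr}H+b^2/2\big).$$

Both tests are functions of $S$. The second trims the eigenvalues of $YHY^\top$, whereas the test in [14] trims the diagonal of a matrix of this form. The combined test uses Definition 3.2 when (I) holds and Definition 3.3 otherwise.

**Algorithm 1 (Tournament).**

1. Put $\eta=2\delta_r^\star\vee k/\sqrt N$, and choose a maximal $\eta$-separated set $\mathcal N\subseteq K$.
2. Apply the combined test to each pair in $\mathcal N$ whose difference has $\nu_r\ge C_1\eta$.
3. For $\Sigma'\in\mathcal N$, let $D(\Sigma')$ be the largest value of $\nu_r(\Sigma''-\Sigma')$ over the points $\Sigma''$ that defeat $\Sigma'$. Put $D(\Sigma')=0$ if there are none.
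4. Return a minimizer $\hat\Sigma$ of $D$.

### 3.2 Estimation error bounds

**Theorem 3.4.** There are constants $C_0,C_1$ and $C_2>0$ with the following property. Suppose (3.1) holds, $\Sigma\in K$, and $\|\Sigma-\Sigma_i\|_F\le\Delta/C_1$ for some $i\in\{1,2\}$. With probability at least $1-4e^{-C_2N\Delta^2}$, the combined test selects $\Sigma_i$ for every $X$ with $\operatorname{rank}(X-\tilde X)\le k$.

The proof is in Appendix B. The exponent stays quadratic for large $\Delta$, which is why we need no sample size condition.

**Theorem 3.5.** Algorithm 1 satisfies $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\lesssim\omega_r(\delta_r^\star\vee k/\sqrt N)^2$.

*Proof.* Since $\eta>\delta_r^\star$, we have $\mathcal M_r^{\rm loc}(\delta)\le e^{N\eta^2}$ for all $\delta\ge\eta$.

We claim that, for $j\geq 1$, a tube of radius $c^j\eta$ contains at most $e^{jN\eta^2}$ points of $\mathcal N$. For $j=1$ this follows from the definition. A maximal packing covers a tube of radius $c^{j+1}\eta$ by at most $e^{N\eta^2}$ Frobenius balls in $K$ of radius $c^j\eta$. Each ball lies in a tube of the same radius, so the claim follows by induction.

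Choose $\Sigma_0\in\mathcal N$ within distance $\eta$ of $\Sigma$. Theorem 3.4 applies to every test involving $\Sigma_0$. Since $N\eta^2\ge1$, for all $j$ larger than a constant,
$$\mathbb P\big(D(\Sigma_0)>c^j\eta\big)\le4\sum_{i\ge j}e^{-(C_2c^{2i}-i-1)N\eta^2}\lesssim e^{-C_2c^{2j}/2}.$$
Hence $Z=C_1\vee(D(\Sigma_0)/\eta)$ satisfies $\mathbb EZ^2\lesssim1$.

If $\hat\Sigma$ and $\Sigma_0$ were compared, one of them lost, so $\nu_r(\hat\Sigma-\Sigma_0)\le D(\hat\Sigma)\vee D(\Sigma_0)=D(\Sigma_0)$. If they were not compared, $\nu_r(\hat\Sigma-\Sigma_0)<C_1\eta$. In either case $\nu_r(\hat\Sigma-\Sigma)\le(Z+1)\eta$. Lemma 1.4 now gives
$$\|\hat\Sigma-\Sigma\|_F\le2(Z+1)\,\omega_r(\delta_r^\star\vee k/\sqrt N).\qquad∎$$

The next lemma returns from tubes to the usual local entropy.

**Lemma 3.6.** Let $J$ be a positive integer. Suppose that for all $\delta\ge\theta$, every tube of radius $\delta$ lies in the concentric ball of radius $c^J\delta$. Then $\delta_r^\star\le\theta\vee\sqrt{J+1}\,\delta^\star$. Consequently, if
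$$\|A\|_F\le2\nu_r(A)+\theta\quad\text{for all }A\in K-K,\tag{3.2}$$
then $\mathfrak M\lesssim(\delta^{\star2}\vee\theta^2\vee k^2/N)\wedge d^2$.

*Proof.* For $\delta>\delta^\star$, monotonicity gives $\log\mathcal M^{\rm loc}(\delta)\le N\delta^{\star2}$. For $\delta>\theta\vee\delta^\star$, cover the ball of radius $c^J\delta$ by balls of radius $\delta$ in $J$ steps, and then pack each of these. This gives $\log\mathcal M_r^{\rm loc}(\delta)\le(J+1)N\delta^{\star2}$, which proves the first claim. Under (3.2) we may take $J=2$, and $\omega_r(\eta)\le(2\eta+\theta)\wedge d$. Apply Theorem 3.5. ∎

## 4 Combined minimax rate

**Theorem 4.1.** Under Conditions 1–3, in both the summary model and the rank model,
$$\delta^{\star2}\vee\omega_{k/2}\Big(\frac k{\sqrt N}\Big)^2\ \lesssim\ \mathfrak M\ \lesssim\ \omega_{C_0k}\Big(\delta^\star_{C_0k}\vee\frac k{\sqrt N}\Big)^2.$$
In particular:

**(a)** For every $K$, $\ (\delta^{\star2}\vee k^2/N)\wedge d^2\lesssim\mathfrak M\lesssim(\delta^{\star2}\vee k)\wedge d^2$.

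**(b)** If $k^2/N\gtrsim\delta^{\star2}\log(1/\varepsilon)$, then $\ \omega_{k/2}(k/\sqrt N)^2\lesssim\mathfrak M\lesssim\omega_{C_0k}(k/\sqrt N)^2$.

**(c)** If $K-K$ contains a matrix of rank at most $k$ and squared Frobenius norm $\gtrsim k\wedge d^2$, then $\mathfrak M\asymp(\delta^{\star2}\vee k)\wedge d^2$.

**(d)** If $\|A\|_F^2\ge s\|A\|_2^2$ for all $A\in K-K$, where $s\ge4C_0k$ and $s\gtrsim m$, then $\mathfrak M\asymp(\delta^{\star2}\vee k^2/N)\wedge d^2$.

**Remark 4.2.** The upper bound in (b) is at most a constant times the lower bound for $2C_0k$ corruptions. In this sense the modulus determines the rate, with no logarithmic loss.

**Remark 4.3.** By (a), the corrupted summary attains the clean rate $\delta^{\star2}$ for every $K$ when $k\lesssim\delta^{\star2}$. It attains that rate for no $K$ when $(k^2/N)\wedge d^2\gg\delta^{\star2}$.

*Proof.* The first display is Theorems 2.5 and 3.5. The lower bound in (a) follows from Lemma 1.4.

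Take $L=r$ in (1.1) and use $(r/N)\log_+(N/r)\le1$. This gives
$$\|A\|_F\le\nu_r(A)+(c_1+1)\sqrt r\quad\text{for all }A\in K-K.\tag{4.1}$$
Lemma 3.6 now gives the upper bound in (a).

By (4.1), the first hypothesis of Lemma 3.6 also holds with $\theta=k/\sqrt N$ and $J\lesssim\log(1/\varepsilon)$. Under the assumption of (b) we obtain $\delta_r^\star\lesssim k/\sqrt N$, and (b) follows from Lemma 1.4.

Part (c) follows from (a) and Lemma 2.2. For (d), take $L=\lfloor s/4\rfloor$ in (1.1). Then $\sqrt L\|A\|_2\le\|A\|_F/2$, so (3.2) holds with $\theta\lesssim k/\sqrt N$. ∎

## 5 Examples

### 5.1 Sparse covariance matrices

For $q\in[0,1]$, let $\mathcal U_q$ consist of the matrices with eigenvalues in $[c_0,c_1]$ and $\max_i\sum_j|\sigma_{ij}|^q\le s_0$, where $s_0\ge c_1^q$. This class is star-shaped [14, Lemma 5.2].

**Corollary 5.1.** For $K=\mathcal U_q$ we have $\mathfrak M\asymp\delta^{\star2}\vee(k\wedge n)$. If $n\ge N^2$, then $\mathfrak M\asymp\delta^{\star2}$ for every $k\le N/32$.

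*Proof.* The class contains all diagonal matrices with entries in $[c_0,c_1]$. Hence $d^2\asymp n$, and Theorem 4.1(c) applies.

Next take a cube of such matrices with side $a/\sqrt N$, for a small constant $a$, and put $\delta=\frac a2\sqrt{n/N}$. Its vertices lie at distance $\delta$ from its center. By the Varshamov–Gilbert lemma, at least $e^{n/8}$ of them are $\delta$-separated. Thus $\delta^{\star2}\gtrsim n/N$, and $n/N\ge k$ when $n\ge N^2$. ∎

For this class, one outlier rules out consistency from $S$. In very high dimension, however, a constant fraction of outliers does not change the rate.

### 5.2 Moving average models

**Corollary 5.2.** Let $K$ consist of the Toeplitz matrices of fixed bandwidth $h\ge0$ with eigenvalues in $[c_0,c_1]$. If $n/k$ exceeds a constant, then $\mathfrak M\asymp k^2/N$. The constants may depend on $h$.

*Proof.* The set is convex and has dimension $h+1$. Hence $\delta^{\star2}\lesssim1/N$ by a volume bound, and $d^2\asymp n$. If $A\in K-K$ has coefficients $(x_j)_{|j|\le h}$ and $n\ge2h$, then $\|A\|_2^2\le(2h+1)\sum x_j^2$ and $\|A\|_F^2\ge\frac n2\sum x_j^2$. Apply Theorem 4.1(d). ∎

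From the observations themselves, [14] gives risk of order $1/N$ for all $k\le\sqrt N/\log N$. In this range, summarizing first multiplies the risk by a factor of order $k^2$. This holds even for $\Sigma=\sigma^2I$.

### 5.3 Smooth spectra

Fix $\beta\in(0,1]$ and an orthogonal matrix $U$, such as a Fourier basis. Let
$$K_\beta=\big\{U\operatorname{diag}(f)U^\top:\ c_0\le f_i\le c_1,\ \ |f_i-f_j|\le(|i-j|/n)^\beta\big\}.$$

**Corollary 5.3.** Put $L_0=k\vee(n^{2\beta}k^2/N)^{1/(2\beta+1)}$. If $n/k$ exceeds a constant, then for $K=K_\beta$,
$$\mathfrak M\asymp\delta^{\star2}+k\Big(\frac kn\Big)^{2\beta}+\frac{k^2}N\Big(1+\log_+\frac m{L_0}\Big).$$

The proof is in Appendix C. Intermediate rates therefore occur, and the thresholds $t_i$ can contribute a logarithm to the exact rate.

### 5.4 Gene co-expression data

Suppose an expression matrix has an unknown mean, $k_1$ failed samples, $k_2$ failed genes and $k_3$ hidden batch factors. Together these add a matrix of rank at most $k=1+k_1+k_2+k_3$. If $k\le N/32$, our upper bounds apply to the published matrix $S$. They need no assumption on the strength of the factors or on their dependence on the data.

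## 6 Conclusions and Future Work

Under corruption, the sample covariance matrix is generally not sufficient even at the level of rates. The loss is governed by the singular values of the differences in $K$.

Our bounds do not match in every case. When $k^2/N\ll\delta^{\star2}\log(1/\varepsilon)$, the exact rate for a general $K$ remains open, although parts (c) and (d) of Theorem 4.1 and Corollary 5.3 settle it for their classes. The tournament is also not computationally efficient.

## A Proofs for Section 2 (lower bound)

### A.1 Proof of Lemma 2.3

It suffices to treat $\ell=1$, since $\ell$ couplings for $A/\ell$ can be glued in sequence. By the singular value decomposition, assume $A$ is diagonal with entries $0\le a_i\le1/(4\sqrt i)$. Take $G=G'$ outside the leading square block.

Let $(\theta_i(t))_{t\in\mathbb R}$ be independent stationary Brownian motions on the circle, where $\theta_i$ has generator $i\,\partial^2$. Put
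$$u_i=\sqrt{2a_i}\cos\theta_i,\qquad V=uu^\top-A.$$
Then $V_{ij}=2\sqrt{a_ia_j}\cos\theta_i\cos\theta_j$ for $i\ne j$, and $V_{ii}=a_i\cos2\theta_i$. Each entry is an eigenfunction of the generator, so
$$dV_{ij}=-\lambda_{ij}V_{ij}\,dt+dM_{ij},\qquad\lambda_{ij}=i+j\ \ (i\ne j),\qquad\lambda_{ii}=4i,$$
where $M$ has continuous martingale increments. Since $V$ is bounded,
$$V_{ij}(0)=\int_{-\infty}^0e^{\lambda_{ij}t}\,dM_{ij}(t).$$

For a fixed matrix $H$, the bracket of $\langle H,M\rangle$ grows at the rate $\sum_i2i\,(\partial_{\theta_i}u^\top Hu)^2$. By Cauchy–Schwarz, this rate is at most
$$\sum_i4ia_i\Big(\sum_j(H_{ij}+H_{ji})u_j\Big)^2\le\sum_i4ia_i\Big(\sum_j\frac{2a_j}{i+j}\Big)\sum_j(i+j)(H_{ij}+H_{ji})^2\le2\pi\sum_{i,j}\lambda_{ij}H_{ij}^2.$$
The last step uses $4ia_i\le\sqrt i$ and
$$\sum_{j\ge1}\frac1{\sqrt j\,(i+j)}\le\int_0^\infty\frac{dx}{\sqrt x\,(i+x)}=\frac\pi{\sqrt i}.$$

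Since $2\pi<8$, the process $Z_{ij}=M_{ij}/\sqrt{8\lambda_{ij}}$ has covariance rate $Q_t\preceq I$, as an operator on matrices. Let $W$ be an independent matrix Brownian motion. By Lévy's characterization, each of
$$dB^\pm=(I-Q_t)^{1/2}dW\pm dZ$$
defines a standard matrix Brownian motion. Therefore
$$G^\pm_{ij}=\sqrt{2\lambda_{ij}}\int_{-\infty}^0e^{\lambda_{ij}t}\,dB^\pm_{ij}(t)$$
defines two standard Gaussian matrices. They satisfy $G^+-G^-=V(0)$, so $G^++A-G^-=u(0)u(0)^\top$. ∎

The coupling depends measurably on $A$ if the singular value decomposition is chosen measurably. We may therefore apply it conditionally on a random $A$.

### A.2 Proof of Lemma 2.4

By a common congruence, take the two contracted covariances to be $I$ and $I+\operatorname{diag}(a)$, with $|a_1|\ge|a_2|\ge\cdots$. Then $1+a_i\ge1/\kappa$ and $|a_i|\le\lambda s_i(\Sigma-\Sigma')/c_0$.

Put $\sigma^2=1/(2\kappa)$, $b_0=\sqrt{1-\sigma^2}$ and $b_i=\sqrt{1+a_i-\sigma^2}$. Since $b_0,b_i\ge\sigma$, we have $|b_i-b_0|/\sigma\le\kappa|a_i|$. Represent the samples as
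$$\tilde X=\sigma G+b_0G_1,\qquad\tilde X'=\sigma G'+G_1\operatorname{diag}(b_1,\dots,b_n).$$
These have the correct laws provided $G_1$ is standard Gaussian and each of $G,G'$ is standard Gaussian given $G_1$.

Let $D$ be diagonal, with $D_{ii}=(b_i-b_0)/\sigma$ for $i>k/2$ and $D_{ii}=0$ otherwise. Then
$$\operatorname{rank}(\tilde X'-\tilde X)\le\lfloor k/2\rfloor+\operatorname{rank}(G'+G_1D-G).$$
By Lemma 2.3 with $\ell=\lceil k/2\rceil$, it suffices to show that $\|G_1D\|_w\le k/8$ with probability at least $3/4$.

Put $\lambda'=\lambda\kappa/c_0$. The hypothesis on $\nu_{k/2}$ gives a splitting $D=D'+D''$ into diagonal matrices with
$$|D'_{ii}|\le\frac{\lambda'k}{\sqrt{Ni}}\mathbf 1(i\le N),\qquad\|D''\|_F\le\frac{\lambda'k}{\sqrt N}.$$
The product $G_1D'$ involves at most $N$ columns of $G_1$. These form a matrix of expected spectral norm at most $2\sqrt N$, so $\mathbb E\|G_1D'\|_w\le2\lambda'k$. Also $\mathbb E\|G_1D''\|_w\le\mathbb E\|G_1D''\|_F\le\lambda'k$.

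Weyl's inequality gives $\|P+P'\|_w\le\sqrt2(\|P\|_w+\|P'\|_w)$. Hence $\mathbb E\|G_1D\|_w\le3\sqrt2\lambda'k$. For small $\lambda$, Markov's inequality finishes the proof. ∎

### A.3 Proof of Theorem 2.6

Call a Borel function $f$ *rank-Lipschitz* if $|f(X)-f(X')|\le\operatorname{rank}(X-X')$. If $X-X'$ has rank one, a common left rotation makes the two matrices differ in one row and preserves their Gram matrices. Chaining such steps shows that the first claim follows from the second.

The map $G\mapsto f(G\Sigma^{1/2})$ is again rank-Lipschitz. Transposing if necessary, we may therefore consider $f(G)$ for a standard Gaussian $G$ with $m$ rows. Let $w_j$ be the squared norm of the component of $f$ of Hermite degree $j$.

**Step 1: degree one.** Let $\Lambda=\sup_f\|\mathbb E[f(G)G]\|_F$, the supremum being over all rank-Lipschitz $f$. It is finite because each such $f$ has oscillation at most $m$. We show that $\Lambda\le11$.

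The class is invariant under translations and dilations. Hence $F(M)=\mathbb Ef(M+G)$ is $\Lambda$-Lipschitz for $\|\cdot\|_F$, and the Poincaré inequality gives $\operatorname{Var}F(G)\le\Lambda^2$. The function $F$ is also rank-Lipschitz. The matrix $E_f=\mathbb E[F(G)G]$ equals $2^{-1/2}\mathbb E[f(\sqrt2G)G]$, so $\sup_f\|E_f\|_F=\Lambda/\sqrt2$.

For $E_f\ne0$, write the singular value decomposition $A:=E_f/\|E_f\|_F=\sum_ia_ix_iy_i^\top$. With independent random signs $\xi_i$, put
$$P=\Big(\sum_i\sqrt{a_i}\,\xi_ix_i\Big)\Big(\sum_i\sqrt{a_i}\,\xi_iy_i\Big)^\top.$$
This matrix has rank one and mean $A$. Let $t=1/4$, and let $R$ be the density of $G+tP$ with respect to the law of $G$. For an independent copy $P'$,
$$\mathbb ER^2=\mathbb Ee^{t^2\langle P,P'\rangle}=\mathbb Ee^{t^2(\sum_ia_i\xi_i)^2}\le(1-2t^2)^{-1/2}.$$
The projection of $R$ onto degrees at most one is $1+t\langle A,G\rangle$. The remainder has mean zero and norm at most $\big((1-2t^2)^{-1/2}-1-t^2\big)^{1/2}<0.081$. Consequently
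$$1\ge\mathbb E[F(G+tP)-F(G)]\ge\tfrac14\|E_f\|_F-0.081\Lambda.$$
Taking the supremum over $f$ gives $\Lambda\le11$.

**Step 2: degrees below $4m$.** For $x\in(0,1)$, Step 1 shows that $M\mapsto\mathbb Ef(\sqrt xM+\sqrt{1-x}\,G)$ has squared Lipschitz constant at most $\Lambda^2x/(1-x)$. Its mean squared gradient equals $\sum_jjx^jw_j$. Dividing by $x$ and integrating gives
$$\sum_{j\ge1}x^jw_j\le\Lambda^2\log\frac1{1-x}.$$
The choice $x=1-1/(4m)$ yields $\sum_{1\le j<4m}w_j\le e\Lambda^2\log(4m)$.

**Step 3: degrees at least $4m$.** For $u$ uniform on the unit sphere of $\mathbb R^m$, let $\Pi_u=I-uu^\top$. Let $\mathcal T$ be the average over $u$ of the conditional expectation given $\Pi_uG$. Given $\Pi_uG$, the function $f$ ranges over an interval of length at most 1. Thus $\langle f,(I-\mathcal T)f\rangle\le1/4$.

The operator $\mathcal T$ is self-adjoint and preserves each degree. On degree $j$, the conditional expectation acts as the $j$-th tensor power of left multiplication by $\Pi_u$ [11, Chapter 4]. Let $\Pi$ be a product of $q$ independent copies of $\Pi_u$. The norm of $\mathcal T^q$ on degree $j$ is then at most
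$$\mathbb E\|\Pi\|_2^j\le m^{j/2}\sum_{i=1}^m\mathbb E|\Pi e_i|^j=m^{j/2+1}\rho_j^q,\qquad\rho_j=\mathbb E(1-u_1^2)^{j/2}.$$
The equality follows by applying rotation invariance to one factor at a time. Taking $q$-th roots and letting $q\to\infty$ shows that $\mathcal T$ has norm at most $\rho_j$ on degree $j$.

For $j\ge4m$, the moments of the beta distribution give
$$\rho_j^2\le\prod_{i=0}^{2m-1}\Big(\frac{m-1+2i}{m+2i}\Big)^2\le\prod_{i=0}^{2m-1}\frac{m-1+2i}{m+1+2i}=\frac{m-1}{5m-1}\le\frac14.$$
Therefore $\sum_{j\ge4m}w_j\le2\langle f,(I-\mathcal T)f\rangle\le1/2$. Adding the bound of Step 2 proves the theorem. ∎

## B Proofs for Section 3 (upper bound)

We use four standard facts; see [17] for the last three.

- **Weyl and Mirsky.** If $\operatorname{rank}(Y-Y')\le k$, then $s_{i+k}(Y')\le s_i(Y)$. For all $Y,Y'$, $\sum_i(s_i(Y)-s_i(Y'))^2\le\|Y-Y'\|_F^2$.
- **Gordon.** A standard Gaussian $N\times q$ matrix with $q\le N$ has $\mathbb Es_1\le\sqrt N+\sqrt q$ and $\mathbb Es_q\ge\sqrt N-\sqrt q$.
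- **Gaussian concentration.** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
- **Hanson–Wright.** For a standard Gaussian vector $z$, $|z^\top Mz-\operatorname{tr}M|\lesssim\|M\|_F\sqrt x+\|M\|_2x$ with probability at least $1-2e^{-x}$.

### B.1 Proof of Lemma 3.1

Write $s_i=s_i(\Sigma_2-\Sigma_1)$. By the triangle inequality in $\ell_2$,
$$\Delta\le\Big(\sum_{r<i\le2N}\big(s_i-r/\sqrt{Ni}\big)_+^2\Big)^{1/2}+\frac r{\sqrt N}+\Big(\sum_{i>2N}s_i^2\Big)^{1/2}.$$
The middle term is at most $\Delta/3$, so one of the two sums is at least $\Delta^2/9$.

Let $\lambda_j^+$ and $\lambda_j^-$ be the decreasing magnitudes of the positive and negative eigenvalues of $\Sigma_2-\Sigma_1$, padded with zeros. Then $s_{2j}\le s_{2j-1}\le\lambda_j^+\vee\lambda_j^-$. Hence, for one choice of sign,
$$\sum_{\ell<j\le N}\big(\lambda_j^\pm-\ell/\sqrt{Nj}\big)_+^2\ge\frac{\Delta^2}{36}\qquad\text{or}\qquad\sum_{j>N}(\lambda_j^\pm)^2\ge\frac{\Delta^2}{36}.$$
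Exchange the labels if necessary so that the sign is positive. The Courant–Fischer formula gives $a_j\ge\lambda_j^+/c_1$. ∎

### B.2 Proof of Theorem 3.4

The clean transformed sample is $\tilde Y=\tilde XB=G\Gamma^{1/2}$, where $G$ is standard Gaussian and $\Gamma=B^\top\Sigma B$. We have
$$\operatorname{rank}(Y-\tilde Y)\le k,\qquad\|\Gamma\|_2\le\kappa,\qquad1+a_1\le\kappa,\qquad\|\Gamma-\Gamma_i\|_F\le h:=\frac\Delta{c_0C_1}.$$

**Case I.** There are at most $2n_j$ indices in $(2^j\ell,2^{j+1}\ell]$. Each is at most $4n_j$, and its eigenvalue is at most $\alpha_j$. These indices therefore contribute to the sum in (I) only if $j\in\mathcal J$, and then contribute at most $2n_j\alpha_j^2$. Hence $b^2\ge\Delta^2/(72c_1^2)$.

By Weyl's inequality, for every admissible corruption,
$$T^-(\tilde Y)\le T(Y)\le T^+(\tilde Y).\tag{B.1}$$
By Mirsky's inequality and Cauchy–Schwarz, both $T^\pm$ are 1-Lipschitz. We need three bounds on their means.

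*The effect of trimming.* Gordon's bounds and the definition of $\mathcal J$ give
$$\mu^+-\mu^-\le\frac{4k}b\sum_{j\in\mathcal J}\alpha_j\sqrt{n_j}\le\frac{8c_1k}\ell\,b\sqrt N\le\frac g4,$$
provided $\ell\ge256c_1\sqrt\kappa\,k$. Choose $C_0$ so that this holds and $\ell\ge32k$.

*The signal.* For a block $G_j=G_{I_j}$ we have $\|G_j\|_F^2\le s_1(G_j)\sum_qs_q(G_j)$. By Cauchy–Schwarz,
$$\mathbb E\sum_qs_q(G_j)\ge\frac{(\mathbb E\|G_j\|_F)^2}{\mathbb Es_1(G_j)}\ge\frac{Nn_j-1}{2\sqrt N}\ge\frac38n_j\sqrt N.$$
The largest $2k$ terms contribute at most $4k\sqrt N\le n_j\sqrt N/8$ to this expectation. Multiplication by $\Gamma_2^{1/2}$ increases each singular value of the block by a factor of at least $\sqrt{1+\alpha_j}\ge1+\alpha_j/(2\sqrt\kappa)$. Therefore
$$\mathbb ET^-(G\Gamma_2^{1/2})\ge\mu^-+\frac1b\sum_{j\in\mathcal J}\frac{\alpha_j^2}{2\sqrt\kappa}\cdot\frac{n_j\sqrt N}4=\mu^-+g.$$

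*The distance from the candidate.* Since $\Gamma_i\succeq I$, we have $\|\Gamma^{1/2}-\Gamma_i^{1/2}\|_F\le h$. For large $C_1$ it follows that
$$\big|\mathbb ET^\pm(\tilde Y)-\mathbb ET^\pm(G\Gamma_i^{1/2})\big|\le h\sqrt N\le g/8.$$

Together these bounds give $\mathbb ET^+(\tilde Y)\le\mu^++g/8$ if $i=1$, and $\mathbb ET^-(\tilde Y)\ge\mu^++5g/8$ if $i=2$. Both statistics are $\sqrt\kappa$-Lipschitz in $G$. By (B.1), the error probability is at most $e^{-g^2/(32\kappa)}$, and $g^2\gtrsim N\Delta^2$.

**Case II.** Here $b\ge\Delta/(6c_1)$ and $\|H\|_2=a_N\le\kappa\wedge(b/\sqrt N)$. Put
$$Z=\tilde YH\tilde Y^\top-\operatorname{tr}(H\Gamma)I_N,$$
and let $\|Z\|_{(2k)}$ be the sum of its $2k$ largest singular values. By Weyl's inequality, for every admissible corruption,
$$\Big|\sum_{q=k+1}^{N-k}s_q(YH^{1/2})^2-(N-2k)\operatorname{tr}(H\Gamma)\Big|\le|\operatorname{tr}Z|+\|Z\|_{(2k)}.\tag{B.2}$$

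For fixed $M$, the variable $\langle M,Z\rangle$ is a centered Gaussian quadratic form with matrix $M\otimes\Gamma^{1/2}H\Gamma^{1/2}$. With probability at least $1-2e^{-x}$,
$$|\langle M,Z\rangle|\lesssim b\|M\|_F\sqrt x+a_N\|M\|_2\,x.\tag{B.3}$$

The norm $\|Z\|_{(2k)}$ is the maximum of $\langle UV^\top,Z\rangle$ over $N\times2k$ matrices $U,V$ of spectral norm at most 1. Restricting $U$ and $V$ to a $1/4$-net of size at most $9^{2kN}$ loses at most a factor of 2.

Apply (B.3) to $M=I_N$. Apply it also to each $M=UV^\top$ from the net, with $x+9kN$ in place of $x$. With probability at least $1-4e^{-x}$,
$$|\operatorname{tr}Z|+\|Z\|_{(2k)}\lesssim b\sqrt{Nx}+x+kb\sqrt N.$$
Take $x$ to be a small constant multiple of $Nb^2$, and take $C_1$ large. By (3.1), the right side of (B.2) is then at most $Nb^2/8$.

Finally, $\operatorname{tr}(H\Gamma_1)=\operatorname{tr}H$ and $\operatorname{tr}(H\Gamma_2)\ge\operatorname{tr}H+b^2$, while $|\operatorname{tr}H(\Gamma-\Gamma_i)|\le bh\le b^2/8$. Since $\frac38(N-2k)b^2>Nb^2/8$, the test selects $\Sigma_i$. ∎

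## C Proofs for Section 5 (examples)

*Proof of Corollary 5.3.* The set $K_\beta$ is convex, and $d^2\asymp n$. The definition of $L_0$ gives
$$L_0(L_0/n)^{2\beta}=k(k/n)^{2\beta}\vee k^2/N.\tag{C.1}$$

**Upper bound.** Let $L=\lceil C_0L_0\rceil$. When $n/k$ is large, $16L\le n$. Take $A\in K_\beta-K_\beta$.

If $\|A\|_2\ge4(16L/n)^\beta$, the Hölder condition gives at least $16L$ eigenvalues of magnitude at least $\|A\|_2/2$. In that case $\sqrt L\|A\|_2\le\|A\|_F/2$. Otherwise $L\|A\|_2^2\lesssim L_0(L_0/n)^{2\beta}$.

By (1.1), condition (3.2) therefore holds with
$$\theta^2\lesssim L_0(L_0/n)^{2\beta}+\frac{k^2}N\log_+\frac m{L_0}.$$
Apply Lemma 3.6 and (C.1).

**Lower bound.** Theorem 4.1(a) gives the terms $\delta^{\star2}$ and $k^2/N$. For the other terms, we compare $c_0I$ with $c_0I+U\operatorname{diag}(v)U^\top$. Let $a\le\frac12\wedge(c_1-c_0)$ be a positive constant.

First take $v_i=a((k+1-i)_+/n)^\beta$. This sequence satisfies the Hölder condition, has $k$ nonzero entries, and has squared norm of order $k(k/n)^{2\beta}$. Lemma 2.2 applies.

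For the logarithmic term we may assume $m\ge64L_0$. Take
$$v_i=\frac{ak}{\sqrt N}\big((i\vee L_0)^{-1/2}-m^{-1/2}\big)_+.$$
By (C.1), $0\le v_i\le a$ and
$$|v_i-v_j|\le\frac{ak}{\sqrt{NL_0}}\Big(1\wedge\frac{|i-j|}{L_0}\Big)\le a\Big(\frac{|i-j|}n\Big)^\beta,$$
so both matrices lie in $K_\beta$. Their difference has $\nu_{k/2}=0$. The indices $L_0<i\le m/4$ give $\sum_iv_i^2\gtrsim(k^2/N)\log(m/L_0)$. Theorem 2.5 completes the proof. ∎
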